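# Sparsity and Roughness Interact: Minimax Rates for the Smooth Component of a High Dimensional Partially Linear Additive Model

Claude

*Autonomous unpublished manuscript*

We determine, up to a power of $\log n$, the minimax risk for $f_0$ in the model $Y=X^T\beta_0+f_0(Z)+g_0(U)+\varepsilon$. Here $\beta_0\in\mathbb R^p$ is $s_0$-sparse, $f_0$ is univariate with Sobolev smoothness $\alpha\ge1$, and $g_0$ has $d$ arguments and smoothness $\gamma\le1$. The design law is unknown and need not be smooth. We assume sub-Gaussian tails, an eigenvalue condition, marginal densities bounded above and below, and a chi-square bound on the dependence between $Z$ and $U$. The upper and lower bounds match when $p\ge n$, $s_0\le p^{1/2-\nu}$ and $s_0\log(ep/s_0)\le n^{1-\nu}$ for some $\nu>0$. The risk is the largest of five terms. Two of them involve the sparsity of $\beta_0$ and the smoothness of $g_0$ jointly, and they can dominate when $\gamma<d/2$. As a result, two nuisance components that are harmless one at a time can together cost a power of the sample size.

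*AMS subject classifications:* Primary 62C20, 62G08; secondary 62J07.
*Keywords:* Additive model; high dimension; minimax rate; nuisance component; oracle property.

## 1. Introduction

We study $n$ independent observations from the model

$$Y=X^T\beta_0+f_0(Z)+g_0(U)+\varepsilon,\tag{1.1}$$

with $X\in\mathbb R^p$, $Z\in[0,1]$ and $U\in[0,1]^d$. The vector $\beta_0$ has at most $s_0$ nonzero entries. The functions $f_0$ and $g_0$ have Sobolev smoothness $\alpha\ge1$ and $\gamma\in(0,1]$. Put

$$k=s_0\log(ep/s_0),\qquad a=\gamma/d.$$

If $\beta_0$ and $g_0$ were known, the squared $L_2$ risk for $f_0$ would have the oracle order $n^{-2\alpha/(2\alpha+1)}$. We ask what it costs to know neither.

Yu, Levine and Cheng (2019) posed this question for $d=1$. Under smoothness conditions on the design, they bounded the risk of penalized least squares by $\max(n^{-2\alpha/(2\alpha+1)},s_0\log p/n)$. They also stated a nearly matching lower bound. In their account, the sparse component contributes its own estimation error and the smoothness of $g_0$ plays no part.

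We impose no smoothness on the design and find a different answer. Suppose Assumptions A.1–A.4 below hold, $p\ge n$, $s_0\le p^{1/2-\nu}$ and $k\le n^{1-\nu}$. Then, up to a power of $\log n$, the minimax risk for $f_0$ is

$$\psi_n=\max\left\{n^{-\frac{2\alpha}{2\alpha+1}},\ \ \Big(\frac kn\Big)^2,\ \ n^{-\frac{4\gamma}{2\gamma+d}},\ \ \Big(\frac{k^2}{n^3}\Big)^{\frac{2\gamma}{2\gamma+d}},\ \ \Big(\frac k{n^2}\Big)^{\frac{2\gamma}d}\right\}.\tag{1.2}$$

The second term is due to $\beta_0$ and the third to $g_0$. The last two need both components to be unknown, and they are the main finding of this paper. If $a\ge1/2$, only the first two terms matter. Table 1 describes the case $a<1/2$.

| Term | Range in which it is the largest of the last four terms of (1.2) |
|---|---|
| $n^{-4a/(2a+1)}$ | $q\le\min\{\frac12,\frac{4a}{2a+1}\}$ |
| $(k/n^2)^{2a}$ | $\frac{4a}{2a+1}\le q\le\frac{1-4a}{1-2a}$, which requires $a\le\frac16$ |
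| $(k^2/n^3)^{2a/(2a+1)}$ | $\max\{\frac12,\frac{1-4a}{1-2a}\}\le q\le1-a$ |
| $(k/n)^2$ | $q\ge1-a$ |

**Table 1.** The four nuisance regimes when $k=n^q$ and $a<1/2$.

The oracle property therefore cannot be checked one nuisance component at a time. Take $\alpha=2$, $\gamma=1$, $d=3$ and $k=n^{3/5}$. If either $\beta_0$ or $g_0$ is known, the oracle rate $n^{-4/5}$ is attainable up to logarithms. If neither is known, the minimax rate is $n^{-18/25}$.

The mixed terms have a simple explanation. A rough $g_0$ is removed by subtracting observations whose values of $U$ are within a small distance $h$. There are only about $M=n^2h^d$ such pairs. The error of an estimate of $\beta_0$ must be cancelled on those same pairs. This requires $M\ge k$, and it multiplies a squared error $k/n$ by $k/M$. Accordingly,

$$\psi_n\asymp n^{-\frac{2\alpha}{2\alpha+1}}+\min_{k\le M\le n}\left\{\Big(\frac M{n^2}\Big)^{2a}+\frac1M+\frac kn\cdot\frac kM\right\}.$$

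The variance term here is $1/M$, although $f_0$ has many coefficients. To achieve it, we show that the bias caused by $g_0$ lies near a low dimensional subspace that can be learned from the covariates. The scarce close pairs are spent only on that subspace.

For additive models without a sparse part, oracle results go back to Stone (1985) and Horowitz, Klemelä and Mammen (2006). Components of unequal smoothness are treated by van de Geer and Muro (2015) and Wahl (2014). Wahl obtains the oracle rate for non-smooth designs when $a>\alpha/(2\alpha+1)$. Müller and van de Geer (2015) analyze penalized least squares with a sparse linear part. Gregory, Mammen and Wahl (2021) prove an oracle property in sparse additive models, for sparsity below $\sqrt n$ and approximately sparse projections.

The unmixed terms have counterparts for scalar parameters. The term $(k/n)^2$ appears in Ren et al. (2015) and Cai and Guo (2017). The term $n^{-4a/(2a+1)}$ is the low regularity rate of Robins et al. (2008, 2009) when one of their two nuisance functions has smoothness zero. For a linear coefficient, Gu et al. (2026) give the optimal error in terms of the approximation and stochastic errors of a generic nuisance learner. We have not found the mixed terms of (1.2) in this literature, even for linear $f_0$.

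Our estimators use the constants of the model and do not run in polynomial time. We do not determine the rate when $s_0$ exceeds $\sqrt p$, or when $1<\gamma<d/2$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L_2(P)$ norm of a scalar random variable. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Put $\ell=\log n$. Constants $c,C$ depend only on the fixed quantities $\alpha,\gamma,d,L,\Lambda,\nu$, and $n$ is large in terms of these. We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le\ell^Cy$.

## 2. Main Results

### 2.1. Minimax Lower Bounds

Let $J_1^2(g)=\int\|\nabla g\|^2$. For $0<\gamma<1$, let

$$J_\gamma^2(g)=\iint\frac{(g(u)-g(u'))^2}{\|u-u'\|^{d+2\gamma}}\,du\,du'.$$

The parameters satisfy

$$\|\beta_0\|_0\le s_0,\quad\|\beta_0\|\le n,\quad\|f_0\|_{W^{\alpha,2}[0,1]}\le L,\quad\int_0^1f_0=0,\quad J_\gamma(g_0)\le L.$$

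**Assumption A.1.** *For every unit vector $b$, $\mathbb E\exp\{(b^TX)^2/\Lambda^2\}\le2$.*

**Assumption A.2.** *The error is centered and independent of $(X,Z,U)$, and $\mathbb E\exp(\varepsilon^2/\Lambda^2)\le2$.*

**Assumption A.3.** *For all $b\in\mathbb R^p$ and all square integrable $f$ and $g$, $\|b^TX-f(Z)-g(U)\|^2\ge\|b\|^2/\Lambda$.*

**Assumption A.4.** *The pair $(Z,U)$ has a density $p_{ZU}$ whose marginals take values in $[1/\Lambda,\Lambda]$, and*

$$\chi^2:=\iint\Big(\frac{p_{ZU}}{p_Zp_U}-1\Big)^2p_Zp_U\le1-1/\Lambda.$$

These correspond to the first four assumptions of Yu, Levine and Cheng (2019), with bounds on the marginal densities added. We omit their fifth assumption, that $\mathbb E(f(Z)\mid U)$ is smooth. We also do not require the additive projections of $X$ to be smooth.

Let $\mathcal P$ be the resulting set of laws, and define

$$R_f=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\int_0^1(\hat f-f_0)^2,\qquad R_\beta=\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E\|\hat\beta-\beta_0\|^2.$$

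The analysis of $R_f$ also gives the order of $R_\beta$, which is

$$\varphi_n=\max\{k/n,\ n^{-4a/(2a+1)},\ (k/n^2)^{2a}\}.$$

**Theorem 2.1.** *Let $\alpha\ge1$, $0<\gamma\le1$ and $\nu>0$, and let $\Lambda$ exceed a sufficiently large absolute constant. If $p\ge n$, $k\le n$ and $1\le s_0\le p^{1/2-\nu}$, then*

$$R_f\gtrsim\psi_n,\qquad R_\beta\gtrsim\varphi_n.$$

In the proof, $U$ is uniform and the errors are Gaussian with variance in $[1/2,1]$. The last four terms of (1.2) are obtained with linear $f_0$, so no further smoothness of $f_0$ removes them.

### 2.2. Nearly Optimal Estimators

Assume $k\le n^{1-\nu}$. Let $\omega_n$ be the maximum of $1/n$ and the last four terms of (1.2). Fix a target accuracy $r$ with $\omega_n\le r^2\le1$.

Divide $[0,1]$ into $\lceil r^{-1/\alpha}\rceil$ equal intervals. Let $\phi=(\phi_1,\dots,\phi_K)^T$ be an $L_2[0,1]$-orthonormal basis of the piecewise polynomials of degree at most $\lceil\alpha\rceil$ with integral zero. Then $K\asymp r^{-1/\alpha}$ and $\|\phi(z)\|^2\lesssim K$. The standard approximation bound (Birman and Solomjak, 1967) gives

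$$f_0=\theta_0^T\phi+e_0,\qquad\|\theta_0\|\le L,\qquad\int e_0^2\lesssim r^2.$$

Write $W=(X^T,\phi(Z)^T)^T$. Let $\mathcal B$ be the set of unit vectors in $\mathbb R^p$ with at most $2s_0$ nonzero entries. Let $\mathcal S$ be the set of unit vectors $(b,t)\in\mathbb R^p\times\mathbb R^K$ with $\|b\|_0\le2s_0$.

We split the sample into folds whose sizes are independent Poisson variables with mean $m=n/\ell^3$. At *level* $j$, partition $[0,1]^d$ into cubes of side $h_j=2^{-j}$, and put $M_j=m^2h_j^d$. Let $j_0$ be the first level with $M_j\le m$. With

$$M^\circ=\min(n,\ n^2r^{1/a}),$$

let $j_*$ be the last level $j\ge j_0$ with $M_j\ge\ell^{10}M^\circ$. If there is none, put $j_*=j_0$. For $j_0\le j\le j_*$, define

$$x_j=M_j/M_{j_*},\qquad\delta_j=\ell^3\sqrt{(k+K)/M_j}.$$

Given a fold and a level, take the first two observations from every cube that contains at least two. Subtract one from the other and divide by $\sqrt{M_j}$. Stacking the differences gives

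$$\mathbf y=\mathbf X\beta_0+\mathbf\Phi\theta_0+\mathbf g+\mathbf e+\boldsymbol\varepsilon,\qquad\mathbf W=(\mathbf X,\mathbf\Phi),\tag{2.1}$$

where $\mathbf g$ and $\mathbf e$ come from $g_0$ and $e_0$. Differencing is classical (Yatchew, 1997). For the use of very close pairs, see Robins et al. (2008), Shen et al. (2020) and Kennedy et al. (2024).

The first lemma confines the bias from $g_0$ to a few observable directions. The idea is related to spectral deconfounding (Ćevid, Bühlmann and Meinshausen, 2020). Here the low rank structure follows from Assumptions A.1 and A.4. Below, $\kappa\ge1$ is a constant.

**Lemma 2.2.** *From one fold one can compute matrices $\Xi_j$, $j_0\le j\le j_*$, with $\operatorname{rank}\Xi_j<x_j^{2a}/2$ and $\|\Xi_j\|_{\rm op}\lessapprox1$, for which the following holds with probability $1-o(1)$. For each $j$, a new fold used at level $j$ satisfies, with conditional probability $1-O(\ell^{-2})$,*

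$$\kappa^{-1}\le\|\mathbf Wv\|^2\le\kappa,\qquad|v^T\mathbf W^T\mathbf g|\le\|\Xi_jv\|+\ell^Cr\qquad\text{for all }v\in\mathcal S,\tag{2.2}$$

$$\|\mathbf g\|\le\ell h_j^\gamma,\qquad\|\mathbf e\|\le\ell r.\tag{2.3}$$

Next we balance the linear covariates within a fold, following Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). We need the adjustment to be small in Frobenius norm, so that it adds only a few directions of bias.

**Lemma 2.3.** *For a fold used at level $j\in[j_0,j_*]$, with probability $1-O(\ell^{-2})$ there is a matrix $\mathbf H$ such that*

$$\|\mathbf H-\mathbf\Phi\|_F\le\ell^2,\qquad\sup_{b\in\mathcal B}\|\mathbf H^T\mathbf Xb\|\le\delta_j,\qquad\|(\mathbf H^T\mathbf\Phi)^{-1}\|_{\rm op}\le\kappa.\tag{2.4}$$

We combine levels by shortening a list of candidates, using pairwise comparisons in the manner of Le Cam (1973) and Birgé (1983). The levels visited are given by

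$$j(1)=j_0,\qquad j_*-j(i+1)=\lfloor2a\{j_*-j(i)\}\rfloor.$$

We stop at the first $I$ with $j(I)=j_*$. If $a\ge1/2$, then $M^\circ=n$ and $I=1$. Otherwise $I=O(\log\ell)$.

**Lemma 2.4.** *Let $\Theta$ lie in a Euclidean ball of radius $n$ and contain a $1/n$-net of size at most $e^{C\ell D}$, where $D\ge1$. Let $\vartheta_0\in\Theta$, and let $\mathcal V$ be the set of normalized differences of distinct points of $\Theta$. For $i\le I$, let $(\hat m_i,\hat\Gamma_i,\hat\Xi_i)$ be observable, let $\zeta_i$ be a random vector, and let $\mathcal E_i$ be an event of probability $1-O(\ell^{-2})$. Suppose these objects are independent across $i$ and satisfy the following.*

*(i) On $\mathcal E_i$, $\operatorname{rank}\hat\Xi_i<x_{j(i)}^{2a}$, and for all $v,v'\in\mathcal V$,*

$$v^T\hat\Gamma_iv\ge\kappa^{-1},\quad|v^T\hat\Gamma_iv'|\le\kappa,\quad\|\hat\Xi_iv\|\le n,\quad|v^T(\hat m_i-\hat\Gamma_i\vartheta_0-\zeta_i)|\le\|\hat\Xi_iv\|+\ell^Cr.$$

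*(ii) For each $v\in\mathcal V$ and $t>0$, $\mathbb P(\mathcal E_i\cap\{|v^T\zeta_i|>t\})\le2\exp(-M_{j(i)}t^2/\ell^C)$.*

*Then there is an estimator $\hat\vartheta\in\Theta$ such that $\|\hat\vartheta-\vartheta_0\|^2\lessapprox r^2+D/n$ with probability $1-o(1)$.*

Applying Lemma 2.4 first to $\beta_0$ and then to $\theta_0$ gives the upper bounds.

**Theorem 2.5.** *Let $\alpha\ge1$, $0<\gamma\le1$, $1\le s_0\le p$ and $k\le n^{1-\nu}$ for some $\nu>0$. Then*

$$R_f\le(\log n)^C\psi_n,\qquad R_\beta\le(\log n)^C\varphi_n.$$

**Corollary 2.6.** *Assume the conditions of Theorems 2.1 and 2.5, and let $k\asymp n^q$ with $0<q<1$.*

*(a) The bound $R_f\lessapprox n^{-2\alpha/(2\alpha+1)}$ holds if and only if*

$$a\ge\frac{\alpha}{2\alpha+2},\qquad q\le\frac{\alpha+1}{2\alpha+1},\qquad q\le\frac32-\frac{\alpha(2a+1)}{2a(2\alpha+1)}.$$

*The first condition alone suffices if $\beta_0$ is known. The second alone suffices if $g_0$ is known. The third is stricter than the second exactly when $a<\alpha/(2\alpha+1)$.*

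*(b) If $a<1/6$ and $\frac{4a}{2a+1}<q<\frac{1-4a}{1-2a}$, then $R_f$ and $R_\beta$ both equal $(k/n^2)^{2a}$ up to a power of $\log n$. This exceeds $k/n$ by a power of $n$.*

**Remark.** For $d=\gamma=1$, Theorem 2.5 gives $R_f\lessapprox n^{-2\alpha/(2\alpha+1)}+(k/n)^2$. Hence the term $k/n$ in the lower bound of Yu, Levine and Cheng (2019) is not a lower bound over $\mathcal P$. In the January 2018 version of their proof, the total width of the bumps is $\{n^{-1/(2\alpha+1)}s_0\log(p/s_0)\}^{(2\alpha+1)/(4\alpha+1)}$. This exceeds one whenever the sparse term dominates. Their qualitative prediction, that $f_0$ can be exactly as hard to estimate as $\beta_0$, does hold in the regime of Corollary 2.6(b), at a different rate.

# APPENDIX

Section A.1 proves the lower bounds and Section A.2 the upper bounds. Section A.3 states two inequalities that we use.

## A.1. Proofs for Section 2.1

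### *A.1.1. Proof of Theorem 2.1*

The term $n^{-2\alpha/(2\alpha+1)}$ is the classical bound (Tsybakov, 2009, Section 2.6). It applies with $\beta_0=0$, $g_0=0$, independent covariates and bumps of integral zero.

For the other terms we construct two priors, each giving mass at least $0.9$ to $\mathcal P$. The target is zero under one and has norm $\Delta$ under the other. If the two mixtures are within $0.2$ in total variation, every estimator has error at least $\Delta/2$ with probability at least $0.3$ under some law in $\mathcal P$.

*Step 1: the law of $(Z,U)$.* Let $w(u)=\prod_{i=1}^d\cos(\pi u_i/2)\mathbf 1\{|u_i|\le1\}$, so that $\sum_{z\in\mathbb Z^d}w(u-z)^2=1$. For $h\in(0,1]$, let $G_1,G_2,G_3$ be independent copies of

$$G(u)=\sum_{z\in\mathbb Z^d}N_z\,w(u/h-z),$$

where the $N_z$ are independent standard normal variables. Each $G(u)$ is standard normal, and is independent of the field at sup-distance more than $2h$ from $u$. Also

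$$\mathbb E\|\nabla G(u)\|^2\lesssim h^{-2},\qquad\mathbb E(G(u)-G(u'))^2\lesssim\min(1,\|u-u'\|^2/h^2).$$

Hence $\mathbb EJ_\gamma^2(G)\lesssim h^{-2\gamma}$. By Markov's inequality, with probability at least $0.9$,

$$J_\gamma(G_i)\le Ch^{-\gamma},\qquad\int_{[0,1]^d}e^{G_i(u)^2/4}du\le100,\qquad i=1,2,3.\tag{A.1}$$

Let $\mathsf F$ be the standard normal distribution function, and let $c_0$ be a small absolute constant. Put

$$\xi(u)=c_0\{2\mathsf F(G_1(u))-1\}+G_2(u).$$

Given the fields, let $U$ be uniform. Given $U=u$, let $Z$ have density on $[0,1]$

$$\pi(z\mid u)\propto\exp\big[-\{\xi(u)-c_0(2z-1)\}^2/2\big].$$

This is the conditional density of a uniform variable $Z$ given $c_0(2Z-1)+N=\xi(u)$, where $N$ is an independent standard normal variable. Moreover, $\xi(u)$ has the same law as that sum. Therefore, after averaging over the fields,

$$R:=\xi(U)-c_0(2Z-1)\quad\text{is standard normal and independent of }(Z,U).\tag{A.2}$$

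For fixed fields, in contrast, $R$ is an additive function of $(Z,U)$.

We have $|\log\pi(z\mid u)|\le c_0(2|G_2(u)|+3)$, and so $|\pi(z\mid u)-1|\le c_0e^{2|G_2(u)|+3}$. On (A.1), this gives $\|p_Z-1\|_\infty\le Cc_0$ and $\chi^2\le Cc_0^2$ with an absolute $C$. Fix $c_0$ so that both bounds are at most $1/2$. Then Assumption A.4 holds.

*Step 2: two hypotheses.* Choose $\lambda,\tau,\mu,\eta\ge0$ with $\rho_1^2:=\tau^2+\mu^2+\eta^2\le1/2$, and put $\sigma^2=1-\rho_1^2$. Under both hypotheses,

$$Y=\varepsilon_0+\lambda G_3(U),$$

where $\varepsilon_0$ is an independent standard normal variable. Under the null, $X\sim N(0,I_p)$ is independent of everything else. Thus $\beta_0=0$, $f_0=0$ and $g_0=\lambda G_3$.

Under the alternative, draw a uniform subset $A\subset\{1,\dots,p\}$ of size $s_0$ and put $v=s_0^{-1/2}\mathbf 1_A$. Let

$$X=vT+(I_p-vv^T)N,\qquad T=\tau\varepsilon_0-\mu G_3(U)+\eta R+\sigma N',$$

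where $N\in\mathbb R^p$ and $N'\in\mathbb R$ are new standard normal variables.

Gaussian regression gives $\varepsilon_0=\tau'(\tau\varepsilon_0+\sigma N')+\varepsilon$, where $\tau'=\tau/(\tau^2+\sigma^2)\in[\tau,2\tau]$. For fixed fields and $v$, the residual $\varepsilon$ is independent of $(X,Z,U)$. It is centered normal with variance in $[1/2,1]$. Substituting $\tau\varepsilon_0+\sigma N'=v^TX+\mu G_3(U)-\eta R$ gives model (1.1) with

$$\beta_0=\tau'v,\qquad f_0(z)=c_0\tau'\eta(2z-1),\qquad g_0=(\lambda+\tau'\mu)G_3-\tau'\eta\,\xi.\tag{A.3}$$

On (A.1), Assumption A.1 holds with an absolute constant. Assumption A.3 holds because $\operatorname{Cov}(X\mid Z,U)\succeq I_p/2$. So both laws lie in $\mathcal P$ on (A.1), provided

$$\lambda+\tau\mu+\tau\eta\le c_1h^\gamma\tag{A.4}$$

for a small constant $c_1$.

*Step 3: the distance between the mixtures.* Call observation $i$ *isolated* if $\|U_i-U_{i'}\|_\infty>2h$ for all $i'\ne i$. The expected number of other observations is at most $\min(n,4^dn^2h^d)$. For those observations, we reveal $R_i$ and $G_3(U_i)$. Let $\mathcal Z$ consist of the revealed values and all $(Y_i,Z_i,U_i)$. Its law is the same under both hypotheses.

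Given the $U_i$, the variables attached to an isolated observation are independent of those attached to all others. Together with (A.2), this shows that under the alternative, given $\mathcal Z$, the $T_i$ are independent with

$$T_i\sim N(\rho_{(i)}S_i,\ 1-\rho_{(i)}^2).$$

For isolated $i$,

$$\rho_{(i)}=\rho_0:=\frac{\tau-\mu\lambda}{\sqrt{1+\lambda^2}},\qquad S_i=\frac{Y_i}{\sqrt{1+\lambda^2}}.$$

For the others, $\rho_{(i)}=\rho_1$ and $\rho_1S_i=\tau\varepsilon_{0i}-\mu G_3(U_i)+\eta R_i$. In both cases $\rho_{(i)}^2\le1/2$. Each $S_i$ is $\mathcal Z$-measurable, and is standard normal given $U_1,\dots,U_n$.

We now use the Hermite calculation for a hidden direction, as in Diakonikolas, Kane and Stewart (2017). Let $\mathcal H_l$ be the orthonormal Hermite polynomials. By Mehler's formula, the conditional likelihood ratio of $X_i$ is

$$L_{i,v}=\sum_{l\ge0}\rho_{(i)}^l\mathcal H_l(S_i)\mathcal H_l(v^TX_i).$$

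Let $v'$ be an independent copy of $v$ with support $A'$, and put $t=\rho_{(i)}^2v^Tv'\in[0,1/2]$. A second use of the formula gives

$$\mathbb E_0(L_{i,v}L_{i,v'}\mid\mathcal Z)=\sum_{l\ge0}t^l\mathcal H_l(S_i)^2=\frac{\exp\{tS_i^2/(1+t)\}}{\sqrt{1-t^2}}\le e^{t(1+S_i^2)}.$$

Put $\mathcal I=\sum_i\rho_{(i)}^2(1+S_i^2)$. On the event $\mathcal I\le\nu s_0\log p$, the conditional second moment of the mixture likelihood ratio is at most

$$\mathbb E\,p^{\nu|A\cap A'|}\le(1+s_0p^{\nu-1})^{s_0}\le\exp(p^{-\nu})\to1.$$

The first inequality is the convex comparison of sampling without and with replacement (Hoeffding, 1963, Theorem 4).

Since $k\le2s_0\log p$, Markov's inequality for $\mathcal I$ shows that the total variation distance is at most $0.2$, provided

$$n\rho_0^2+\min(n,4^dn^2h^d)\,\rho_1^2\le c_2k\tag{A.5}$$

for a small constant $c_2$.

*Step 4: three choices of parameters.* Each of the following satisfies (A.4) and (A.5) when $c$ is small enough. The separations are read from (A.3).

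1. Take $h=1$, $\lambda=\mu=0$ and $\tau^2=\eta^2=ck/n$. Then $R_f\gtrsim(k/n)^2$ and $R_\beta\gtrsim k/n$.

2. Take $h^d=ck/n^2$, $\mu=\eta=1/4$, $\lambda=ch^\gamma$ and $\tau=\lambda/4$, so that $\rho_0=0$. Then both risks are $\gtrsim(k/n^2)^{2a}$.

3. Take $h^{2\gamma+d}=k^2/n^3$. If $n^2h^d<k$, then $h^{2\gamma}\le(k/n^2)^{2a}$ and the preceding choice already gives $R_f\gtrsim h^{2\gamma}$. Otherwise take $\lambda=\mu=0$, $\tau^2=ck/n$ and $\eta^2=ck/(n^2h^d)$, so that $\tau\eta=ch^\gamma$. In either case $R_f\gtrsim(k^2/n^3)^{2a/(2a+1)}$.

*Step 5: the remaining term.* Take $h^{2\gamma+d}=n^{-2}$ and $\lambda=ch^\gamma$. Keep $(Z,U)$ as in Step 1, and let $X\sim N(0,I_p)$ be independent. Compare

$$Y=\varepsilon_0\qquad\text{with}\qquad Y=\lambda R+\sqrt{1-\lambda^2}\,\varepsilon_0.$$

Both laws lie in $\mathcal P$ on (A.1). Condition on all covariates and on the $R_i$ of the observations that are not isolated. By (A.2), the isolated responses have the same conditional law under both hypotheses. Each other response contributes $-\frac12\log(1-\lambda^2)\le\lambda^2$ to the expected Kullback–Leibler divergence. The total is at most $4^dc^2$, so $R_f\gtrsim\lambda^2\asymp n^{-4a/(2a+1)}$.

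For $R_\beta$, replace the first coordinate of $X$ by $X^{(1)}=(G_3(U)+\sqrt3N')/2$, and replace $R$ by $(2G_3(U)-X^{(1)})/\sqrt3$. After averaging over the fields, this variable is standard normal and independent of $(X,Z,U)$. The same argument applies, with $\|\beta_0\|=\lambda/\sqrt3$ under the alternative. □

## A.2. Proofs for Section 2.2

### *A.2.1. Preliminaries*

From $r^2\ge\omega_n$ and $\alpha\ge1$, we have

$$M^\circ\ge k,\qquad M^\circ r^2\ge\max(1,k^2/n),\qquad K\lesssim1/r\le\min(\sqrt n,M^\circ),\qquad(k+K)/n\lesssim r.\tag{A.6}$$

By construction, $\min(2^{-d}m,\ell^{10}M^\circ)\le M_{j_*}\le2^d\ell^{10}M^\circ$. Hence $j_*=O(\ell)$, and

$$M^\circ\lessapprox M_{j_*},\qquad\delta_j\lesssim\ell^{-2},\qquad h_j^{2\gamma}\lessapprox r^2x_j^{2a}.\tag{A.7}$$

We also have

$$h_j^{2\gamma}\delta_j\lessapprox r^2,\qquad j_0\le j\le j_*.\tag{A.8}$$

Indeed, the left side is proportional to $M_j^{2a-1/2}$. If $a\le1/4$, it is largest at $j_*$, where (A.7) applies. If $a>1/4$, it is largest at $j_0$. There it is $\lessapprox n^{-2a}r^{1/2}$, and $n^{-2a}\le r^{2a+1}\le r^{3/2}$.

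We will use the following consequence of (A.7) twice.

**Truncation.** Suppose $\|\Omega\|_F\lessapprox h_j^\gamma$. Keep only the singular values of $\Omega$ that exceed $\sqrt2\,\|\Omega\|_Fx_j^{-a}$. The resulting matrix $\Xi$ has rank less than $x_j^{2a}/2$, and $\|\Omega-\Xi\|_{\rm op}\lessapprox r$.

Fix a level $j$, and let $P_E$ be the law of an observation given that $U$ lies in the cube $E$. For a function $F$ of a pair of observations $(O,O')$, let $\hat QF$ be its sum over the selected pairs, divided by $M_j$. Write $\Delta V=V(O)-V(O')$.

Because the fold size is Poisson, different cubes contribute independently. The count in $E$ has mean $mP(U\in E)\le\Lambda$, so it is at least two with probability of order $m^2P(U\in E)^2$. Therefore

$$QF:=\mathbb E\hat QF=\sum_Ew_E\,(P_E\otimes P_E)F,\qquad w_E\asymp P(U\in E).$$

In particular, both marginals of $Q$ lie between $cP$ and $CP$. Also $\operatorname{Var}(\hat QF)\le QF^2/M_j$.

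Let $\Pi_j$ denote conditional expectation given the level $j$ cube. The Poincaré inequality on each cube gives

$$Q(\Delta g_0)^2\asymp\|g_0-\Pi_jg_0\|^2\lesssim h_j^{2\gamma}.\tag{A.9}$$

For $\gamma<1$, that inequality follows by writing the variance on a cube as a double integral.

Finally, the eigenvalues of $\Gamma:=Q(\Delta W\Delta W^T)$ lie in $[2/\kappa,\kappa/2]$ for a constant $\kappa$. The upper bound follows from Assumptions A.1 and A.4. For the lower bound, put $V=b^TX+t^T\phi(Z)$ and $\varsigma^2=\mathbb E\operatorname{Var}(V\mid U)$, so that $Q(\Delta V)^2\gtrsim\varsigma^2$. Assumption A.3 gives $\varsigma^2\ge\|b\|^2/\Lambda$. Assumption A.4 and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{Var}(t^T\phi(Z)\mid U)\ge(1-\chi^2)\operatorname{Var}(t^T\phi(Z))\ge\|t\|^2/\Lambda^2.$$

Thus $\varsigma\ge\|t\|/\Lambda-C\|b\|$, and the two bounds together give $\varsigma^2\gtrsim\|b\|^2+\|t\|^2$.

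In the next lemma, a starred variable may be taken from either member of the pair.

**Lemma A.1.** *Let $\mathcal F$ be a finite family of functions of a pair, and put $\sigma_{\mathcal F}^2=\mathbb E\max_{F\in\mathcal F}\hat QF^2$. Then*

$$\mathbb E\sup_{b\in\mathcal B,\,F\in\mathcal F}|(\hat Q-Q)(b^TX^*F)|\lesssim\sigma_{\mathcal F}\sqrt{\ell(k+\log|\mathcal F|)/M_j}.\tag{A.10}$$

*Moreover,*

$$\mathbb E\sup_{v,v'\in\mathcal S}|(\hat Q-Q)(v^TW^*\cdot v'^TW^{**})|\lesssim\sqrt{\ell(k+K)/M_j}.\tag{A.11}$$

***Proof.*** Take a $1/2$-net of the unit sphere on each support, and let $\mathcal N\subset\mathcal B$ be their union. Then $\log|\mathcal N|\lesssim k$. The supremum of a linear form over $\mathcal B$ is at most twice its maximum over $\mathcal N$.

Independence across cubes gives $\mathbb Ee^{M_j\hat QF}\le\exp\{M_jQ(e^F-1)\}$. Hence, for nonnegative functions $F_b$,

$$\mathbb E\max_{b\in\mathcal N}\hat QF_b\le\max_{b\in\mathcal N}Q(e^{F_b}-1)+Ck/M_j.\tag{A.12}$$

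Put $B=\Lambda\sqrt{2\ell}$ and $V_b=b^TX^*\mathbf 1\{|b^TX^*|>B\}$. For every unit vector $b$, Assumption A.1 gives

$$Q\big(e^{V_b^2/(2\Lambda^2)}-1\big)\lesssim1/n.\tag{A.13}$$

By (A.12), $\mathbb E\max_{\mathcal N}\hat QV_b^2\lesssim k/M_j$. The Cauchy–Schwarz inequality then bounds the contribution of $V_bF$ to (A.10) by $C\sigma_{\mathcal F}\sqrt{k/M_j}$. The remainder satisfies $|(b^TX^*-V_b)F|\le B|F|$, so Theorem A.2 bounds its contribution by the right side of (A.10).

For (A.11), consider the blocks of $W$ separately. Theorem A.3 handles the block with two copies of $\phi$, since both its norm bound and its variance parameter are $O(K/M_j)$. In particular, $\mathbb E\|\hat Q\phi^*\phi^{*T}\|_{\rm op}\lesssim1$. For the mixed blocks, apply (A.10) to the functions $t^T\phi^{**}$, with $t$ in a $1/2$-net of the sphere. For the last block, apply it to $\{b^TX^{**}:b\in\mathcal N\}$. For this family, (A.12) with $F_b=(b^TX^{**})^2/\Lambda^2$ gives $\sigma_{\mathcal F}\lesssim1$. □

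### *A.2.2. Proof of Lemma 2.2*

Write $Q_j$ and $\hat Q_j$ to indicate the level, and put

$$B_j=Q_j(WW'^T)=\sum_Ew_E(P_EW)(P_EW)^T\succeq0.$$

We first show that $\operatorname{tr}B_j\le C_1\ell$, whatever the value of $p$. For a unit vector $b$, Jensen's inequality and Assumption A.1 give

$$\exp\{(b^TP_EX)^2/\Lambda^2\}\le2/P(U\in E)\lesssim n^2.$$

So $\|P_EX\|^2\lesssim\ell$. For the other block, the Jensen and Bessel inequalities give

$$\mathbb E\|\Pi_j\phi(Z)\|^2\le\mathbb E\int p_{Z\mid U}(z\mid U)^2dz\le\Lambda(1+\chi^2).$$

This proves the trace bound.

Using the first fold, let $\tilde B_j$ minimize $\sup_{v\in\mathcal S}|v^TBv-\hat Q_j(v^TW\cdot v^TW')|$ over all $B\succeq0$ with $\operatorname{tr}B\le C_1\ell$. By (A.11), Markov's inequality and a union bound over the $O(\ell)$ levels, with probability $1-o(1)$,

$$v^TB_jv\le v^T\tilde B_jv+2\delta_j\qquad\text{for all }j\text{ and all }v\in\mathcal S.\tag{A.14}$$

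Fix $v\in\mathcal S$ and put $V=v^TW$. Then

$$|Q_j(\Delta V\Delta g_0)|=2\Big|\sum_Ew_E\operatorname{Cov}_{P_E}(V,g_0)\Big|\lesssim\mathbb E\big|\Pi_j\{V(g_0-\Pi_jg_0)\}\big|.$$

Expand

$$g_0-\Pi_jg_0=\sum_{i=j+1}^{j_*}(\Pi_ig_0-\Pi_{i-1}g_0)+(g_0-\Pi_{j_*}g_0).$$

In the $i$-th term, the tower property lets us replace $V$ by $\Pi_iV$. Since $\|\Pi_iV\|^2\asymp v^TB_iv$, (A.9) gives

$$|Q_j(\Delta V\Delta g_0)|\lesssim\sum_{i=j+1}^{j_*}h_i^\gamma(v^TB_iv)^{1/2}+h_{j_*}^\gamma.$$

Define $\Omega_j=\big(C\ell\sum_{i=j+1}^{j_*}h_i^{2\gamma}\tilde B_i\big)^{1/2}$. By (A.14), (A.7), (A.8) and the Cauchy–Schwarz inequality,

$$|Q_j(\Delta V\Delta g_0)|\le\|\Omega_jv\|+\ell^Cr.$$

The trace bound gives $\|\Omega_j\|_F\lessapprox h_j^\gamma$. Let $\Xi_j$ be the truncation of $\Omega_j$. The last display then holds with $\Xi_j$ in place of $\Omega_j$, after increasing $C$.

Now take a new fold. Use (A.10) with $\mathcal F=\{\Delta g_0\}$ for the $X$ block, and the variance bound for the $\phi$ block. This gives

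$$\mathbb E\sup_{v\in\mathcal S}|(\hat Q_j-Q_j)(v^T\Delta W\,\Delta g_0)|\lesssim h_j^\gamma\sqrt{\ell(k+K)/M_j}.$$

With probability $1-O(\ell^{-2})$, the supremum is therefore at most $h_j^\gamma\delta_j$. By (A.7) and (A.8), this is $\lessapprox r$. Since $v^T\mathbf W^T\mathbf g=\hat Q_j(v^T\Delta W\Delta g_0)$, the second part of (2.2) follows.

The first part follows from (A.11) and the eigenvalue bounds on $\Gamma$. Markov's inequality gives (2.3). □

### *A.2.3. Proof of Lemma 2.3*

Partition $\Gamma$ according to $X$ and $\phi$. We claim that $\|\Gamma_{X\phi}\|_F^2\lesssim\ell$.

The space of all piecewise polynomials has an orthonormal basis of $K+1$ functions. Each is bounded by $C\sqrt K$ and supported on an interval of length $O(1/K)$. For such a function $u$ and any unit vector $b\in\mathbb R^p$, split $b^TX^*$ at the threshold $B$ and use (A.13):

$$|Q(b^TX^*\,u(Z^{**}))|\lesssim\sqrt K\,(B/K+1/n)\lesssim\sqrt{\ell/K}.$$

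Take the supremum over $b$, square, and sum over the basis. Restricting to functions of integral zero cannot increase the Frobenius norm, so the claim follows.

Put

$$A=\Gamma_{XX}^{-1}\Gamma_{X\phi},\qquad\Psi=\Delta\phi-A^T\Delta X,\qquad\mathbf H=\mathbf\Phi-\mathbf XA.$$

Then $\mathbb E\|\mathbf XA\|_F^2=Q\|A^T\Delta X\|^2\lesssim\ell$. Markov's inequality gives the first condition in (2.4). It also follows that $\mathbb E\|\hat Q\Psi\Psi^T\|_{\rm op}\lesssim\ell$.

Since $Q(\Psi\Delta X^T)=0$, applying (A.10) to a net of linear combinations of $\Psi$ gives

$$\mathbb E\sup_{b\in\mathcal B}\|\mathbf H^T\mathbf Xb\|\lesssim\ell\sqrt{(k+K)/M_j}=\delta_j/\ell^2.$$

This gives the second condition.

Finally, $\mathbb E\,\mathbf H^T\mathbf\Phi$ is a Schur complement of $\Gamma$, so its eigenvalues are at least $2/\kappa$. The fluctuation of $\mathbf\Phi^T\mathbf\Phi$ is controlled by (A.11). The fluctuation of $A^T\mathbf X^T\mathbf\Phi$ has expected squared Frobenius norm at most

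$$Q(\|A^T\Delta X\|^2\|\Delta\phi\|^2)/M_j\lesssim K\ell/M_j.$$

Both fluctuations are $o(1)$ with probability $1-O(\ell^{-2})$, which gives the third condition. □

### *A.2.4. Proof of Lemma 2.4*

Put $\bar r=\ell^{C'}(r+\sqrt{D/n})$. We have $1\lessapprox M_{j_*}r^2$ and $n\lessapprox M_{j_0}$. So we can choose $C'$ large enough that $\bar r\ge\ell^Cr$ and that the bound in (ii) at $t=\bar r$ is

- at most $2\exp(-\ell^2x_{j(i)})$ for every $i$, and
- at most $2\exp(-\ell^2D)$ for $i=1$.

Let $\mathcal L_0$ be the given net, and put

$$\rho_0=\bar r,\qquad t_i=2\bar r+\kappa\rho_{i-1},\qquad\rho_i=\rho_{i-1}+4\kappa t_i.$$

At stage $i$, retain those $\vartheta\in\mathcal L_{i-1}$ for which

$$|v^T(\hat m_i-\hat\Gamma_i\vartheta)|\le t_i+\|\hat\Xi_iv\|$$

holds for every normalized difference $v$ of points of $\mathcal L_{i-1}$. Let $\mathcal L_i$ be a maximal $4\kappa t_i$-separated subset of the retained points. Output a point of $\mathcal L_I$, or any point of $\Theta$ if this list is empty.

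We first bound the size of $\mathcal L_i$ on $\mathcal E_i$. Let $\Delta$ be the difference of two distinct points of $\mathcal L_i$, and put $v=\Delta/\|\Delta\|$. Both points were retained, so

$$4t_i\le\|\Delta\|/\kappa\le v^T\hat\Gamma_i\Delta\le2t_i+2\|\hat\Xi_iv\|.$$

Hence $\|\hat\Xi_iv\|\ge t_i$, and $1/n\le\|\hat\Xi_i\Delta\|\le2n^2$. A volume comparison in the range of $\hat\Xi_i$ gives

$$|\mathcal L_i|\le(5n^3)^{\operatorname{rank}\hat\Xi_i}.$$

For $i<I$, the choice of levels gives $x_{j(i)}^{2a}\le2^dx_{j(i+1)}$, so $\log|\mathcal L_i|\lesssim\ell x_{j(i+1)}$. For $i=I$, the rank is less than one, so $|\mathcal L_I|\le1$.

The list $\mathcal L_{i-1}$ is independent of stage $i$. By these size bounds and a union bound, with probability $1-o(1)$ all the $\mathcal E_i$ occur and $|v^T\zeta_i|\le\bar r$ for every direction tested at stage $i$.

On this event, a point of $\mathcal L_{i-1}$ within $\rho_{i-1}$ of $\vartheta_0$ is retained, by (i). Maximality then gives a point of $\mathcal L_i$ within $\rho_i$ of $\vartheta_0$. By induction, the only point of $\mathcal L_I$ is within $\rho_I\le C^I\bar r$ of $\vartheta_0$. Since $I=O(\log\ell)$, the factor $C^I$ is at most a power of $\ell$. □

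### *A.2.5. Proof of Theorem 2.5*

Condition on a first fold for which Lemma 2.2 holds. Every stage below uses a new fold at level $j=j(i)$. The event $\mathcal E_i$ is that (2.2) and (2.3) hold and (2.4) is feasible. It depends only on the covariates. For any vector $u$ determined by the covariates, Assumption A.2 gives

$$\mathbb P(|u^T\boldsymbol\varepsilon|>t\mid\text{covariates})\le2\exp(-cM_jt^2/\|u\|^2).\tag{A.15}$$

*Estimating $\beta_0$.* Let $\Theta$ be the parameter set of $\beta_0$, with $D=k$, so that $\mathcal V\subset\mathcal B$. Define the linear map

$$\mathsf Tb=\big(b,\ -(\mathbf\Phi^T\mathbf\Phi)^{-1}\mathbf\Phi^T\mathbf Xb\big).$$

Then $\tilde{\mathbf X}=\mathbf W\mathsf T$ is the residual of $\mathbf X$ after projection on the columns of $\mathbf\Phi$. For $b\in\mathcal B$, (2.2) gives

$$\kappa^{-1}\le\kappa^{-1}\|\mathsf Tb\|^2\le\|\tilde{\mathbf X}b\|^2\le\|\mathbf Xb\|^2\le\kappa.$$

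Take

$$\hat m_i=\tilde{\mathbf X}^T\mathbf y,\qquad\hat\Gamma_i=\tilde{\mathbf X}^T\tilde{\mathbf X},\qquad\hat\Xi_i=\Xi_j\mathsf T,\qquad\zeta_i=\tilde{\mathbf X}^T\boldsymbol\varepsilon.$$

By (2.1),

$$b^T(\hat m_i-\hat\Gamma_i\beta_0-\zeta_i)=(\mathsf Tb)^T\mathbf W^T\mathbf g+(\tilde{\mathbf X}b)^T\mathbf e.$$

So (2.2), (2.3) and (A.15) verify the hypotheses of Lemma 2.4. We obtain an $s_0$-sparse $\hat\beta$ such that, with probability $1-o(1)$,

$$\|\hat\beta-\beta_0\|^2\lessapprox r^2+k/n.\tag{A.16}$$

Note the identity

$$(k^2/n^3)^{\frac{2a}{2a+1}}=(k/n)^{\frac{2a}{2a+1}}\{(k/n^2)^{2a}\}^{\frac1{2a+1}}.\tag{A.17}$$

It implies $\omega_n\le\varphi_n$. The choice $r^2=\omega_n$ therefore gives the rate $\varphi_n$ in (A.16).

*Estimating $f_0$.* Now take $r^2=\psi_n$, so that $K/n\lesssim r^2$. Condition also on an estimate $\hat\beta$ satisfying (A.16). Let $\Theta$ be the centered ball of radius $L$ in $\mathbb R^K$, with $D=K$.

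At each stage, choose $\mathbf H$ satisfying (2.4) as a measurable function of the covariates. Then $\|\mathbf H\|_{\rm op}\lessapprox1$. Put $S=(\mathbf H^T\mathbf\Phi)^{-1}$ and

$$\hat m_i=S\mathbf H^T(\mathbf y-\mathbf X\hat\beta),\qquad\hat\Gamma_i=I_K,\qquad\zeta_i=S\mathbf H^T\boldsymbol\varepsilon.$$

For a unit vector $v$, put $t=S^Tv$, so that $\|t\|\le\kappa$. Then

$$v^T(\hat m_i-\theta_0-\zeta_i)=t^T\mathbf H^T\mathbf X(\beta_0-\hat\beta)+t^T\mathbf H^T\mathbf e+t^T\mathbf\Phi^T\mathbf g+t^T(\mathbf H-\mathbf\Phi)^T\mathbf g.$$

We bound the four terms in order.

1. By (2.4), (A.6), (A.7) and (A.16), the square of the first is
$$\lessapprox\frac{k+K}{M^\circ}\Big(r^2+\frac kn\Big)\lesssim r^2+\frac{k^2}{nM^\circ}+\frac Kn\cdot\frac k{M^\circ}\lesssim r^2.$$

2. The second is $\lessapprox r$ in absolute value, by (2.3).

3. The third is at most $\|\Xi_j(0,t)\|+\ell^Cr$ in absolute value, by (2.2).

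4. The fourth is at most $\|\Omega t\|$ in absolute value, where $\Omega=\ell h_j^\gamma(\mathbf H-\mathbf\Phi)$. Since $\|\Omega\|_F\lessapprox h_j^\gamma$, its truncation $\Xi'$ satisfies $\|\Omega t\|\le\|\Xi't\|+\ell^Cr$.

Define $\hat\Xi_iv=\sqrt2\,\big(\Xi_j(0,S^Tv),\ \Xi'S^Tv\big)$. This map has rank less than $x_j^{2a}$ and operator norm $\lessapprox1$. Hypothesis (i) of Lemma 2.4 follows, and (A.15) gives (ii). The resulting $\hat f=\hat\theta^T\phi$ satisfies, with probability $1-o(1)$,

$$\int(\hat f-f_0)^2=\|\hat\theta-\theta_0\|^2+\int e_0^2\lessapprox\psi_n.$$

*Bounds in expectation.* We use the median device of Nemirovsky and Yudin (1983). Run each construction $\lceil40\ell\rceil$ times on disjoint folds. By Hoeffding's inequality, more than half of the runs succeed, except with probability at most $n^{-5}$. Select the output that is the center of the smallest ball containing more than half of the outputs. Its error is then at most three times the bound for a successful run.

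There are $O(\ell\log\ell)$ folds in all. Their total size exceeds $n$ with probability at most $e^{-cn}$, and in that case we output zero. Both losses are always $O(n^2)$, so the exceptional events contribute $O(n^{-3})$ to the risk. □

### *A.2.6. Proof of Corollary 2.6*

The three inequalities in (a) say that the third, second and fourth terms of (1.2), respectively, are bounded by a constant multiple of the first. The first inequality forces $a\ge1/4$. The fifth term is then redundant: for $a<1/2$ see Table 1, and for $a\ge1/2$ it is at most $1/n$. The last bound on $q$ is increasing in $a$, and equals $(\alpha+1)/(2\alpha+1)$ at $a=\alpha/(2\alpha+1)$.

If $\beta_0$ is known, subtract $X^T\beta_0$ and replace $X$ by one independent normal covariate. Theorem 2.5 with $k=1$ gives a risk $\lessapprox n^{-2\alpha/(2\alpha+1)}+n^{-4a/(2a+1)}$.

If $g_0$ is known, subtract it and replace $U$ by an independent uniform variable. Theorem 2.5 with $d=\gamma=1$ gives a risk $\lessapprox n^{-2\alpha/(2\alpha+1)}+(k/n)^2$.

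In (b), Table 1 shows that the fifth term is the largest nuisance term. It is at least $n^{-1/2}$, so it also exceeds the oracle term. It exceeds the fourth term by a power of $n$, and hence, by (A.17), it exceeds $k/n$ by a power of $n$. Thus $\psi_n=\varphi_n=(k/n^2)^{2a}$. □

## A.3. Results from empirical process theory

**Theorem A.2** (Bühlmann and van de Geer, 2011, Lemma 14.24)**.** *Let $(\xi_{i1},\dots,\xi_{iN})$ be integrable random vectors that are independent across $i$. Then*

$$\mathbb E\max_{l\le N}\Big|\sum_i(\xi_{il}-\mathbb E\xi_{il})\Big|\le\sqrt{8\log(2N)}\ \mathbb E\max_{l\le N}\Big(\sum_i\xi_{il}^2\Big)^{1/2}.$$

**Theorem A.3** (Tropp, 2015, Theorem 6.1.1)**.** *Let $A_i$ be independent centered $K\times K$ random matrices with $\|A_i\|_{\rm op}\le B$. Suppose $\sum_i\mathbb EA_iA_i^T$ and $\sum_i\mathbb EA_i^TA_i$ have operator norm at most $V$. Then*

$$\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\le\sqrt{2V\log(2K)}+\tfrac13B\log(2K).$$
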